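\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{observation}[thm]{Observation}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\R{\mathbb{R}}
\def\1{\mathbf{1}}

\title{The Limits of Importance Weighted Active Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many labels importance weighted active learning can save when
its sampling rule is learned from the queried examples. For linear separators in
$\R^k$, $k\ge3$, with best error rate $\eta$, reaching a small excess error
$\epsilon$ takes $k\eta^{1+1/(k-2)}/\epsilon^2$ labels, up to powers of
$\log(1/\eta)$. The upper bound comes from a new rejection threshold and holds
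for every distribution. The lower bound applies to every proper learner that
forgets the points it does not query. For a general VC class, the savings over
passive learning tend to infinity as $\eta\to0$ exactly when the hollow star
number is finite.
\end{abstract}

\section{Introduction}

Suppose a hypothesis class has VC dimension $d$ and its best member has error
rate $\eta$. To come within a small $\epsilon$ of this rate, a passive learner
needs about $d\eta/\epsilon^2$ labels \citep{DGL}. An active learner, which
selects the points to be labeled, can hope to use fewer. \citet{BDL}, sharpening
a result of \citet{K06}, showed that it still needs $\Omega(d\eta^2/\epsilon^2)$.
A factor of $\eta$ is therefore the most that can be gained.

Two lines of work have pursued this factor. The first is the importance weighted
active learning (IWAL) scheme of \citet{BDL}. A subroutine, the \emph{rejection
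threshold}, assigns each arriving point a probability $p$ of being queried.
Queried points are stored with weight $1/p$, and the output minimizes the
weighted error. The scheme is attractive because it turns a long stream into a
short training set for an ordinary learning algorithm. But its label complexity
bounds contain the disagreement coefficient $\theta$ \citep{H07}, and after
several refinements \citep{BHLZ,Huang,Cortes} the leading term is
$\tilde O(\theta d\eta^2/\epsilon^2)$. Even for linear separators in the plane,
$\theta$ can be of order $1/\eta$ \citep{HY}, which cancels the gain.

The second line leaves importance weighting behind. \citet{H25} gave an active
learner whose leading term is $O(d\eta^2/\epsilon^2)$ for every class, matching
the lower bound. This learner works from a pool of unlabeled data and may return
a classifier outside the class. One is left to wonder whether IWAL could do
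equally well if only it had a better rejection threshold.

\subsection*{The best rejection threshold}

We answer this question, under $0$--$1$ loss, for thresholds that are computed
from the queried examples. Both thresholds of \citet{BDL} are of this kind, as is
that of \citet{BHLZ}. For linear separators in $\R^k$, $k\ge3$, the worst-case
label complexities compare as follows, for small $\epsilon$ and up to powers of
$\log(1/\eta)$.
\begin{center}
\begin{tabular}{ccc}
Passive & IWAL (theorem~\ref{thm:linear}) & Unrestricted active\\
\hline
\rule{0pt}{3ex}$k\eta/\epsilon^2$ & $k\eta^{1+1/(k-2)}/\epsilon^2$ & $k\eta^2/\epsilon^2$
\end{tabular}
\end{center}
Importance weighting is thus essentially optimal in three dimensions and
polynomially worse than optimal in four. In any fixed dimension it saves a power
of $\eta$, whatever the disagreement coefficient. Once the dimension exceeds
$\log(1/\eta)$, it saves at most logarithmic factors.

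For a general class, what matters is the \emph{hollow star number} $r$, the
largest size of a minimal sample that no hypothesis fits. We give a threshold,
called committee weighting, whose label complexity scales as $\eta^{1+1/(r-2)}$
for $r\ge3$ (theorem~\ref{thm:upper}). For each such $r$ there is a class on which
this exponent cannot be improved, and if $r$ is infinite then there are
arbitrarily small $\eta$ at which $\Omega(\eta/\epsilon^2)$ labels are needed
(theorem~\ref{thm:lower}).

The lower bounds do not depend on the use of importance weights. They allow any
estimator, any amount of adaptivity, and a stream of any length. They assume only
that the output lies in the class and that unqueried points are forgotten.

\subsection*{Other related work}

The closest algorithms are those of \citet{Huang} and \citet{KS}, who use
unlabeled data to optimize the sampling probabilities under variance constraints.
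Like \citet{ZC}, they improve on the disagreement coefficient for particular
distributions. Our upper bound shows that a low-variance sampling rule exists for
\emph{every} distribution when $r$ is finite, and that it can be found without
keeping unlabeled data. The rule itself combines familiar parts: a committee
trained on reweightings of an initial sample \citep{Abe,BDL}, Neyman's
square-root allocation, and multiplicative weights \citep{FS}.

The hollow star number is due to \citet{BHMZ} and is a variant of the coVC
dimension of \citet{KLMY}. In passive realizable learning it controls a
logarithmic penalty for proper learners. Here it controls a power of $\eta$. Our
counting lemma is related to kernels for the hitting set problem \citep{AK}, and
the sweep that sharpens it for linear separators recalls the proof of the
fractional Helly theorem \citep{KL}. The lower bounds use the change of measure
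familiar from bandit problems \citep{Auer}.

\section{Preliminaries}

Let $H$ be a class of functions from $X$ to $Y=\{-1,+1\}$, with VC dimension
$1\le d<\infty$ and the usual measurability properties. Examples are drawn
independently from a distribution $D$ on $X\times Y$. We write
\[
E_h=\{(x,y):h(x)\ne y\},\quad L(h)=D(E_h),\quad L^*=\inf_{h\in H}L(h),\quad
\Delta(h)=L(h)-L^*,
\]
and abbreviate $E_f\setminus E_g$ to $f\setminus g$. The probability that $f$ and
$g$ disagree is $\rho(f,g)=D(f\setminus g)+D(g\setminus f)$. A \emph{linear
separator} on $\R^k$ predicts $+1$ exactly when $u\cdot x>u_0$; this class has
$d=k+1$.

A finite sample is \emph{unrealizable} for a class if every member of the class
errs somewhere on it. A \emph{hollow star} is a minimal unrealizable sample, and
the hollow star number is the supremum of their sizes.

The learner is given $\eta,\epsilon\in(0,1/4]$, with the promise that
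$L^*\le\eta$. Throughout,
\[
\ell=\ln\frac{2}{\eta+\epsilon}>1,\qquad \gamma=\eta^2+\epsilon .
\]
Since $\gamma\ge(\eta+\epsilon)^2/2$, we have $\ln(2/\gamma)\le2\ell$. The letters
$c$ and $C$ denote positive absolute constants that may change from line to line.

We use two standard deviation bounds. The first follows from \citet{LLS}. We
apply it to the sets $E_f$ and $f\setminus g$, which form a family of VC
dimension $O(d)$.

\begin{lemma}\label{lem:rel}
Let $\mathcal A$ be a family of VC dimension at most $v\ge1$, and let
$0<\tau\le1$. With probability at least $0.99$, the empirical distribution
$\hat D$ of a sample of size at least $Cv\ln(2/\tau)/\tau$ satisfies
$|\hat D(A)-D(A)|\le(D(A)+\tau)/10$ for all $A\in\mathcal A$.
\end{lemma}

The second is corollary 5.1 of \citet{CCK}, combined with the covering bound of
\citet{Haussler}.

\begin{lemma}\label{lem:max}
Let $\mathcal A$ have VC dimension at most $d$, let $\sigma,U\ge1$, and let $\xi$
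be a function with $|\xi|\le U$ and $\E[\xi^2\1_A]\le\sigma^2$ for all
$A\in\mathcal A$. If $\hat\E$ is the average over $T$ independent draws, then
\[
\E\sup_{A\in\mathcal A}\big|\hat\E[\xi\1_A]-\E[\xi\1_A]\big|
\le C\left(\sigma\sqrt{\frac{d\ln(eU)}{T}}+\frac{Ud\ln(eU)}{T}\right).
\]
\end{lemma}

\section{The Sifting Skeleton}

Algorithm~\ref{alg:sift} describes the learners that we study. We call them
\emph{sifting} learners, borrowing a word from \citet{Para}. The horizon $T$ can
be any finite number, and all choices may be randomized.

\begin{algorithm}[h]
\caption{\label{alg:sift}A sifting learner}
Start with an empty record. For $t=1,\ldots,T$:
\begin{enumerate}
\item Using the record, choose a function $p_t:X\to[0,1]$.
\item An example $(x_t,y_t)\sim D$ is drawn, and then a bit $Q_t$ with mean
$p_t(x_t)$.
\item If $Q_t=1$, pay for one label and add $(t,x_t,y_t)$ to the record.
\end{enumerate}
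Using the record, output a member of $H$.
\end{algorithm}

IWAL, with a threshold computed from the queried examples, is the special case
whose output is
\begin{equation}\label{eq:erm}
\arg\min_{h\in H}\sum_{t:\,Q_t=1}\frac{\1(h(x_t)\ne y_t)}{p_t(x_t)} .
\end{equation}

Let $n_H(\eta,\epsilon)$ be the infimum of those $n$ for which some sifting
learner, on every $D$ with $L^*\le\eta$, makes at most $n$ queries in expectation
and returns $h$ with $\Delta(h)\le\epsilon$ with probability at least $9/10$. All
our upper bounds on $n_H$ are attained by \eqref{eq:erm}, so the next two theorems
describe both IWAL and the whole family of sifting learners.

\begin{thm}\label{thm:linear}
Let $H$ be the linear separators in $\R^k$, $k\ge3$. If
$\epsilon\le c\,\eta^{1+1/(k-2)}/\ln(1/\eta)$, then
\[
\frac{c}{\ln^2(1/\eta)}\cdot\frac{k\,\eta^{1+1/(k-2)}}{\epsilon^2}
\ \le\ n_H(\eta,\epsilon)\ \le\
C\ln^4(1/\eta)\cdot\frac{k\,\eta^{1+1/(k-2)}}{\epsilon^2}.
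\]
\end{thm}

\begin{thm}\label{thm:dichotomy}
A class $H$ of finite VC dimension has finite hollow star number if and only if
\[
\lim_{\eta\to0}\ \limsup_{\epsilon\to0}\ \frac{n_H(\eta,\epsilon)}{\eta/\epsilon^2}=0 .
\]
\end{thm}

Both are proved in section~\ref{sec:hard}, once the upper and lower bounds are in
place.

\section{Setting the Rejection Threshold: Committee Weighting}

The loss-weighting threshold of \citet{BDL} queries a point as soon as two
surviving hypotheses disagree on it. We instead let the probability grow with the
standard deviation of a committee's vote. A small sample cannot tell which
hypotheses are nearly optimal, so the committee members are held to a weaker
standard.

\begin{defn}
A hypothesis $g\in H$ is \emph{stable} if
$D(g\setminus f)\le3D(f\setminus g)+\gamma$ for all $f\in H$. A number
$W\in[\gamma,1]$ is \emph{admissible} if, for every finitely supported
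distribution $\lambda$ on stable hypotheses,
\[
\E_x\sqrt{\operatorname{Var}_{g\sim\lambda}\,g(x)}\le\sqrt W .
\]
\end{defn}

In words, the mistakes of a stable hypothesis cannot be repaired without making a
comparable number of new ones. Adding $D(E_f\cap E_g)$ to both sides shows that
\begin{equation}\label{eq:stable}
L(g)\le3\eta+\gamma\qquad\text{for every stable }g .
\end{equation}

Algorithm~\ref{alg:committee} is the new threshold. Here $C_0$ is a sufficiently
large absolute constant, and $C_1$ is sufficiently large given $C_0$. Every
probability it returns lies in $[W/2,1]$.

\begin{algorithm}[h]
\caption{\label{alg:committee}committee-weighting $(W)$}
Set $T_0=\lceil C_0d\ell/\gamma\rceil$ and $T_1=\lceil C_1d\ell/\epsilon^2\rceil$.
\begin{enumerate}
\item Query the first $T_0$ points. For each assignment of weights from $\{1,2\}$
to these examples, find a minimizer of the weighted error over $H$. Let $G$ be
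the set of minimizers found, keeping one for each labeling of the points.
\item Give each $g\in G$ weight $\omega(g)=1$, and query the next $T_0$ points.
Before round $t$, let $\bar g_t(x)$ and $v_t(x)$ be the mean and variance of
$g(x)$ when $g$ is drawn in proportion to $\omega$, and define
\[
q_t(x)=\frac{\sqrt{Wv_t(x)}+W}{2},\qquad
\psi_t(g,x)=\frac{W\,(g(x)-\bar g_t(x))^2}{8\,q_t(x)}\in[0,1].
\]
After round $t$, multiply each $\omega(g)$ by $1+\psi_t(g,x_t)$.
\item Let $p$ be the average of the $T_0$ functions $q_t$. Query each of the next
$T_1$ points $x$ with probability $p(x)$, halting early if this stage makes more
than $100WT_1$ queries.
\end{enumerate}
\end{algorithm}

\subsection{A generalization bound}

\begin{thm}\label{thm:gen}
\emph{IWAL(committee-weighting)} makes at most $Cd\ell W/\epsilon^2$ queries. If
$W$ is admissible, its output $h$ has $\Delta(h)\le\epsilon$ with probability at
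least $0.95$.
\end{thm}

The proof rests on one lemma for each of the first two stages.

\begin{lemma}\label{lem:committee}
With probability at least $0.99$, every $g\in G$ is stable, and for every $h\in H$
there is a $g\in G$ with $\rho(h,g)\le5\Delta(h)+\gamma$.
\end{lemma}
\begin{proof}
Assume that the first sample satisfies lemma~\ref{lem:rel} with $\tau=\gamma$. A
minimizer $g$ for weights in $\{1,2\}$ has
$\hat D(g\setminus f)\le2\hat D(f\setminus g)$ for all $f$. Hence
$0.9D(g\setminus f)\le2.2D(f\setminus g)+0.3\gamma$, and $g$ is stable.

Given $h$, put weight $1$ on its mistakes and weight $2$ elsewhere, and let
$g\in G$ be a minimizer for these weights. Then
$2\hat D(g\setminus h)\le\hat D(h\setminus g)$, so
$1.8D(g\setminus h)\le1.1D(h\setminus g)+0.3\gamma$. This implies
$6D(g\setminus h)\le4D(h\setminus g)+\gamma$, which rearranges to
$\rho(h,g)\le5(L(h)-L(g))+\gamma$.
\end{proof}

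\begin{lemma}\label{lem:variance}
Suppose $W$ is admissible, and condition on a first stage that satisfies
lemma~\ref{lem:committee}. Then $\E_xp(x)\le W$, and with probability at least
$0.98$, for all $h,h'\in H$,
\[
\E_x\frac{\1(h(x)\ne h'(x))}{p(x)}\le40+\frac{10(\Delta(h)+\Delta(h'))}{\epsilon}.
\]
\end{lemma}
\begin{proof}
Admissibility gives $\E_x\sqrt{v_t(x)}\le\sqrt W$, so $\E_xq_t(x)\le W$ for each
$t$. This proves the first claim. By Sauer's lemma, $|G|\le(eT_0/d)^d$, and so for
large $C_0$,
\[
\ln(100|G|)\le C_0d\ell\le\gamma T_0\le WT_0 .
\]

Round $t$ multiplies the total weight by
$1+Wv_t(x_t)/(8q_t(x_t))\le1+\sqrt{Wv_t(x_t)}/4$, a factor with conditional mean
at most $1+W/4$. By Markov's inequality, with probability at least $0.99$ the
final weights satisfy
\[
\ln\sum_g\omega(g)\le\ln(100|G|)+WT_0/4\le\tfrac54WT_0 .
\]
Next let $\Psi(g)=\sum_t\E_x\psi_t(g,x)$. Since $1/(1+\psi)\le1-\psi/2$ on
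$[0,1]$, the conditional mean of $1/(1+\psi_t(g,x_t))$ is at most
$\exp(-\E_x\psi_t(g,x)/2)$. Thus $e^{\Psi(g)/2}/\omega(g)$ has expectation at most
$1$. With probability at least $0.99$, it is at most $100|G|$ for all $g\in G$.

On both events, $\Psi(g)\le\frac92WT_0$ for every $g\in G$, that is,
\[
\frac1{T_0}\sum_t\E_x\frac{(g(x)-\bar g_t(x))^2}{q_t(x)}\le36 .
\]
Now $\1(f\ne g)\le\frac12(f-\bar g_t)^2+\frac12(g-\bar g_t)^2$, and
$1/p\le T_0^{-1}\sum_t1/q_t$ by convexity. Therefore $\E_x[\1(f\ne g)/p]\le36$ for
all $f,g\in G$. Replacing $h$ and $h'$ by their neighbors from
lemma~\ref{lem:committee} changes the expectation in the statement by at most
$(2/W)(5\Delta(h)+5\Delta(h')+2\gamma)$. The claim follows because
$W\ge\gamma\ge\epsilon$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:gen}]
There are at most $2T_0+100WT_1+1\le Cd\ell W/\epsilon^2$ queries. Condition on
the first two stages, and assume that both lemmas hold. By Markov's inequality,
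the third stage halts early with probability at most $0.01$, so we may analyze it
as if it ran to the end.

Fix $h_0$ with $\Delta(h_0)\le\epsilon/2$. A round of the third stage adds
$\xi\,\1(h(x)\ne h_0(x))$ to the difference between the weighted errors of $h$ and
$h_0$, where $\xi=Q\,y\,h_0(x)/p(x)$. This term has mean $L(h)-L(h_0)$. For
$i\ge1$, let $Z_i$ be the largest deviation of its average from its mean, over all
$h$ with $\Delta(h)\le2^i\epsilon$. By lemma~\ref{lem:variance}, we may apply
lemma~\ref{lem:max} with $\sigma^2=33\cdot2^i$ and $U=2/W$. As $U\le2/\epsilon$
and $\ln(eU)\le3\ell$, we get
\[
\E Z_i\le C\,2^{i/2}\epsilon/\sqrt{C_1}.
\]
For large $C_1$, Markov's inequality and a union bound show that, with probability
at least $0.99$, $Z_i\le2^i\epsilon/8$ for all $i\ge1$.

Consider any $h$ with $\Delta(h)>\epsilon$, and take $i\ge1$ with
$2^{i-1}\epsilon<\Delta(h)\le2^i\epsilon$. Over all three stages, the weighted
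error of $h$ exceeds that of $h_0$ by more than
\[
T_1\big(2^{i-1}-\tfrac12-2^{i-3}\big)\epsilon-2T_0\ \ge\ T_1\epsilon/4-2T_0\ \ge\ 0,
\]
provided $C_1\ge16C_0$. So $h$ is not the output. The failure probabilities add up
to $0.05$.
\end{proof}

\section{Label Complexity}

Theorem~\ref{thm:gen} reduces our task to finding a small admissible $W$. A value
of order $\eta+\epsilon$ is admissible by \eqref{eq:stable} and Jensen's
inequality, and this recovers the passive rate. We now show how to do better.

\subsection{Label Complexity: The Main Obstacle}

Here is the argument in rough terms. Imagine $N$ good hypotheses, each of which
errs on a region of mass $\tau$ where all the others are right. Call these its
\emph{lone mistakes}. Weighing one such region to accuracy $\epsilon$ takes
$\tau^2/\epsilon^2$ queries, so the total cost is $N\tau^2/\epsilon^2$. This is the
passive rate when $\tau\approx\eta$ and $N\approx1/\eta$.

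A good hypothesis keeps its lone mistakes only because repairing them would cause
others. If hollow stars have size at most $r$, the obstruction involves at most
$r-1$ examples that this hypothesis gets right, and every rival must err on one
of them. In a sample of size $1/\tau$, each hypothesis makes about $\eta/\tau$
mistakes, and a classical inequality on set pairs then limits $N$ to about
$(\eta/\tau)^{r-1}$. Since also $N\le1/\tau$, we expect
\[
N\tau^2\lesssim\min\{\tau,\ \eta^{r-1}/\tau^{r-3}\}\le\eta^{1+1/(r-2)} .
\]
The next three subsections turn this into a proof.

\subsection{A subclass of hypothesis spaces}

Linear separators in $\R^k$ have hollow star number $k+2$ \citep{BHMZ}, which
would give the wrong exponent. Fortunately, the argument needs an obstruction to
work only against the rivals on one side of the hypothesis, in some fixed order.

\begin{defn}
The class $H$ is \emph{$r$-sweepable} if it is a union of at most three subclasses
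$H'$, each having a function $\phi:H'\to\R$ with the following property. For every
$h\in H'$, every sample that is unrealizable for $H'$ contains at most $r$ examples
that together are unrealizable for $\{f\in H':\phi(f)\le\phi(h)\}$ or for
$\{f\in H':\phi(f)\ge\phi(h)\}$.
\end{defn}

\begin{lemma}\label{lem:sweep}
A class with hollow star number at most $r$ is $r$-sweepable. The linear
separators in $\R^k$, $k\ge2$, are $k$-sweepable.
\end{lemma}
\begin{proof}
For the first claim, take $H'=H$ and $\phi=0$.

For the second, rescale so that $u_0\in\{-1,0,1\}$, and let $H'$ consist of all
separators that can be written with a given one of these values. Fix a vector $u$
for each member of $H'$, and let $\phi$ be its first coordinate $u_1$. The vectors
that classify a given example correctly form a convex set, and for an unrealizable
sample these sets have no common point. The hyperplane $\{u_1=\phi(h)\}$ has
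dimension $k-1$, so by Helly's theorem there are at most $k$ of the sets that have
no common point in it. Their intersection is convex and misses the hyperplane. It
therefore misses one of the two closed sides.
\end{proof}

\subsection{Counting lone mistakes}

We start with a finite sample. In the next lemma only, $E_h$ is the set of
positions in the sample at which $h$ errs.

\begin{lemma}\label{lem:count}
Let $H$ be $r$-sweepable, $r\ge2$. Suppose $g_1,\ldots,g_N\in H$ each make at most
$m$ mistakes on a sample, and that for some $a\ge0$,
\[
|E_{g_i}\setminus E_f|\le4|E_f\setminus E_{g_i}|+a\qquad\text{for all $i$ and all }f\in H .
\]
Then at most $aN+27r\binom{2m+r-1}{r-1}$ examples are misclassified by exactly one
$g_i$.
\end{lemma}
\begin{proof}
Let $Z=\binom{2m+r-1}{r-1}$. A lone mistake stays lone when other hypotheses are
removed. It is thus enough to prove the bound $aN+9rZ$ when all the $g_i$ lie in
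one subclass $H'$. Number them in increasing order of $\phi$, write
$E_i=E_{g_i}$, and let $P_i\subseteq E_i$ be the lone mistakes of $g_i$.

A \emph{certificate} for $i$ is a set of at most $r$ positions, disjoint from
$E_i\setminus P_i$, that meets each of $E_1,\ldots,E_i$ (a left certificate) or
each of $E_i,\ldots,E_N$ (a right certificate). Either way it meets $P_i$. For each
$i$, choose a maximal family of pairwise disjoint certificates. Let $\nu_i\le m$ be
their number and $R_i$ their union.

The examples outside $(E_i\setminus P_i)\cup R_i$ cannot be unrealizable for $H'$,
since they would then contain one more certificate. So some $f\in H'$ has
$E_f\subseteq(E_i\setminus P_i)\cup R_i$. For this $f$ we have
$P_i\setminus R_i\subseteq E_i\setminus E_f$ and
$E_f\setminus E_i\subseteq R_i\setminus E_i$, whence
\begin{equation}\label{eq:lone}
|P_i|\le|R_i\cap E_i|+4|R_i\setminus E_i|+a\le4r\nu_i+a .
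\end{equation}

List the chosen left certificates with $i\ge2$ as $F_1,F_2,\ldots$, in
nondecreasing order of $i$. If $F_s$ was chosen for $i$, set $B_s=F_s\setminus P_i$.
This set has at most $r-1$ elements and is disjoint from $E_i$. It meets each of
$E_1,\ldots,E_{i-1}$, because these meet $F_s$ and avoid $P_i$. In particular it is
not empty. Let $A_s$ consist of $E_i$ together with one element of $B_{s'}$ for
each $s'>s$ that was chosen for the same $i$.

Then $|A_s|\le2m$ and $A_s\cap B_s=\emptyset$, while $A_s\cap B_{s'}\ne\emptyset$
whenever $s<s'$. By lemma~\ref{lem:pairs} below, the list has length at most $Z$.
The same holds for the right certificates with $i\le N-1$, by reversing the order.
Hence $\sum_{1<i<N}\nu_i\le2Z$. Summing \eqref{eq:lone} over these $i$, and adding
$|P_1|+|P_N|\le2m\le Z$, gives the bound.
\end{proof}

\begin{lemma}[\citealp{Frankl,Kalai}]\label{lem:pairs}
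Let $A_1,\ldots,A_n$ be sets of size at most $a$, and $B_1,\ldots,B_n$ sets of size
at most $b$. If $A_s\cap B_s=\emptyset$ for all $s$, and
$A_s\cap B_{s'}\ne\emptyset$ for all $s<s'$, then $n\le\binom{a+b}{b}$.
\end{lemma}

We now pass from samples to the distribution. For $r\ge3$, define
\[
\beta=\Big(1+\frac{d\ell}{r}\Big)\eta^{1+1/(r-2)}+\epsilon\ \ge\ \gamma .
\]

\begin{lemma}\label{lem:mass}
Let $H$ be $r$-sweepable, $r\ge3$. If $g_1,\ldots,g_N$ are stable, then the set $A$
on which exactly one of them errs has $D(A)\le C\sqrt{\beta N}$.
\end{lemma}
\begin{proof}
Let $C_2\ge1$ be a large absolute constant, and set $\tau_0=148C_2\beta$ and
$\tau=\sqrt{\tau_0/N}$. We may assume $\tau_0N\le1$, so that
$\gamma\le\tau_0\le\tau\le1$. Both $\tau N$ and $\tau_0/\tau$ equal
$\sqrt{\tau_0N}$. If $\tau>\eta$, then \eqref{eq:stable} gives $D(A)\le4\tau N$ and
we are done. So assume $\tau\le\eta$.

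By lemma~\ref{lem:rel}, there is a sample of size
$s=\lceil C_2(d\ell+r)/\tau\rceil$ for which the conclusion of that lemma holds for
$A$ and for all the sets $E_f$ and $f\setminus g$. By \eqref{eq:stable}, each $g_i$
makes at most $m=\lceil5\eta s\rceil$ mistakes on it, and $r\le m\le6\eta s$. By
stability,
\[
\hat D(g_i\setminus f)\le3.3\,D(f\setminus g_i)+1.2\,\tau\le4\hat D(f\setminus g_i)+2\tau .
\]
So lemma~\ref{lem:count} applies with $a=2\tau s$. Its binomial coefficient is at
most $(3em/(r-1))^{r-1}\le(74\eta s/r)^{r-1}$, and therefore
\[
\hat D(A)\le2\tau N+\frac{27r}{s}\Big(\frac{74\eta s}{r}\Big)^{r-1}
\le2\tau N+2000\Big(\frac{74\,\eta^{1+1/(r-2)}s}{r}\Big)^{r-2}.
\]
Since $s\le2C_2(d\ell+r)/\tau$, the last fraction is at most $\tau_0/\tau\le1$.
Thus $\hat D(A)\le2002\sqrt{\tau_0N}$, and $D(A)\le(\hat D(A)+0.1\tau)/0.9$
completes the proof.
\end{proof}

\subsection{Upper Bound on Label Complexity}

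\begin{thm}\label{thm:upper}
Let $H$ be $r$-sweepable, $r\ge3$, and let $L^*\le\eta$. Then
$W=\min\{1,C\ell^2\beta\}$ is admissible. With this choice,
\emph{IWAL(committee-weighting)} has excess error at most $\epsilon$ with
probability at least $0.95$, and its number of queries is at most
\[
Cd\ell^3\left(\Big(1+\frac{d\ell}{r}\Big)\frac{\eta^{1+1/(r-2)}}{\epsilon^2}+\frac1\epsilon\right).
\]
\end{thm}
\begin{proof}
The value $W=1$ is always admissible, so assume $\beta\le1$. Let $\lambda$ be a
finitely supported distribution on stable hypotheses, and let $w(x,y)$ be the
probability that $g\sim\lambda$ errs on $(x,y)$. The variance of $g(x)$ is
$4w(1-w)$, so it suffices to show that $\E\sqrt w\le C\ell\sqrt\beta$.

For $N=1,2,4,\ldots$, let $A_N=\{1/(2N)<w\le1/N\}$. Draw $N$ hypotheses
independently from $\lambda$. At each example in $A_N$, exactly one of them errs
with probability $Nw(1-w)^{N-1}\ge1/(2e)$. Averaging lemma~\ref{lem:mass} over the
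draw gives $D(A_N)\le C\sqrt{\beta N}$, so $A_N$ contributes at most $C\sqrt\beta$
to $\E\sqrt w$. The sets with $N\le1/\beta$ cover $\{w>\beta\}$, and there are at
most $\log_2(2/\beta)\le3\ell$ of them. The remaining examples contribute at most
$\sqrt\beta$. The other claims follow from theorem~\ref{thm:gen}.
\end{proof}

\section{A matching lower bound}

The lower bound of \citet{BDL} hides the best hypothesis in the label noise. Ours
fixes the labels and hides it in the marginal distribution, which a sifting
learner can explore only by making queries.

\begin{thm}\label{thm:lower}
\begin{enumerate}
\item[(a)] If $H$ has a hollow star of size $m\ge3$, $\eta\le1/(4m)$ and
$\epsilon\le\eta/30$, then $n_H(\eta,\epsilon)\ge c\,m\eta^2/\epsilon^2$.
\item[(b)] For $r\ge3$, let $H$ consist of the classifiers that are positive
exactly on a proper, possibly empty, affine subspace of $\R^{r-1}$. This class has
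VC dimension $r-1$ and hollow star number $r$. If
$\epsilon\le c\,\eta^{1+1/(r-2)}/r$, then
$n_H(\eta,\epsilon)\ge c\,\eta^{1+1/(r-2)}/(r\epsilon^2)$.
\item[(c)] The lower bound of theorem~\ref{thm:linear} holds.
\end{enumerate}
\end{thm}

\subsection{Choosing which mistake to make}

In each of the three constructions, the learner must sacrifice one example from
each of several groups, and it has to find the lightest.

\begin{defn}
A \emph{menu} for $H$ consists of a labeled example $z_0$, the \emph{anchor}, and
$N$ other labeled examples, all at distinct points. Among the latter are $K$
disjoint groups $B_1,\ldots,B_K$ of $M\ge2$ examples each. We require, for some
integer $\kappa$:
\begin{enumerate}
\item[(i)] for every choice of one example from each group, some $h\in H$ is right
on the anchor, errs on the chosen examples, and makes exactly $\kappa$ mistakes in
all;
\item[(ii)] every $h\in H$ that is right on the anchor makes at least
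$\kappa+\frac12\sum_i(|E_h\cap B_i|-1)_+$ mistakes.
\end{enumerate}
\end{defn}

\begin{lemma}\label{lem:menu}
Suppose $H$ has a menu, and let $\mu>0$ satisfy $\kappa\mu\le\eta$ and
$N\mu\le1/4$. If $\epsilon\le K\mu/30$, then
\[
n_H(\eta,\epsilon)\ge\frac{K^3M\mu^2}{45000\,\epsilon^2}.
\]
\end{lemma}
\begin{proof}
Let $\alpha=10\epsilon/(K\mu)\le1/3$. For $b=(b_1,\ldots,b_K)$ with
$b_i\in B_i\cup\{0\}$, define $D_b$ as follows. Each $b_i\ne0$ has mass
$(1-\alpha)\mu$, the rest of the $N$ examples have mass $\mu$ each, and the anchor
has the remaining mass, which is at least $3/4$. By (i),
\[
L^*\le\kappa\mu-\alpha\mu\,|\{i:b_i\ne0\}|\le\eta .
\]
Say that $h$ \emph{misses} group $i$ if $b_i\ne0$ and $E_h\cap B_i\ne\{b_i\}$. If
$h$ is right on the anchor, then (ii) gives
\[
\Delta(h)\ge\frac\mu2\sum_i(|E_h\cap B_i|-1)_+ +\alpha\mu\,|\{i:b_i\ne0,\ b_i\notin E_h\}| .
\]
If it errs on the anchor, then $\Delta(h)\ge1/2\ge\alpha\mu K$. In both cases,
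$\Delta(h)$ is at least $\alpha\mu$ times the number of groups missed.

Next we bound the information gained in one round. Take any $b$ with $b_i=0$, and
obtain $b'$ by changing $b_i$ to some $z\in B_i$. Fix the sampling function $p$,
which we view as a function of the example. The learner observes either a queried
example or the fact that no query was made. Let $O$ and $O'$ be the laws of this
observation under $D_b$ and $D_{b'}$. They have the same support and
$O'\ge\frac23O$, so
\[
\mathrm{KL}(O\,\|\,O')\le\sum\frac{(O-O')^2}{O'}\le\frac32\sum\frac{(O-O')^2}{O}.
\]
Three outcomes contribute to the last sum. The example $z$ contributes
$\alpha^2\mu\,p(z)$, and the anchor at most $\alpha^2\mu\,p(z_0)$. The probability
of no query changes by $\alpha\mu|p(z)-p(z_0)|$, and under $O$ it is at least
$\mu(1-\min\{p(z),p(z_0)\})\ge\mu|p(z)-p(z_0)|$. This outcome therefore contributes
at most $\alpha^2\mu|p(z)-p(z_0)|$. Altogether,
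\begin{equation}\label{eq:kl}
\mathrm{KL}(O\,\|\,O')\le3\alpha^2\mu\,(p(z)+p(z_0)).
\end{equation}

Consider a learner that makes at most $n$ queries in expectation under every
$D_b$, and let
\[
I_i=\sum_{t=1}^T\sum_{z\in B_i}\mu\,(p_t(z)+p_t(z_0)).
\]
Round $t$ makes a query with conditional probability at least
$\frac23\mu\sum_i\sum_{z\in B_i}p_t(z)+\frac34p_t(z_0)$. Since $KM\mu\le1/4$, it
follows that $\sum_i\E I_i\le3n/2$ under every $D_b$.

Now draw the $b_i$ independently, taking $b_i=0$ with probability $1/2$ and a
uniform element of $B_i$ otherwise. Let $h$ be the learner's output, and let
$\pi_i$ be the probability that $E_h\cap B_i=\{b_i\}$ given $b_i\ne0$. The $M$
events $E_h\cap B_i=\{z\}$ are disjoint, so given $b_i=0$ their average
probability is at most $1/M$. By Pinsker's inequality, the chain rule with
\eqref{eq:kl}, and concavity of the square root,
\[
\pi_i\le\frac1M+\sqrt{\frac{3\alpha^2}{2M}\,\E[I_i\mid b_i=0]}
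\le\frac12+\sqrt{\frac{3\alpha^2\,\E I_i}{M}} .
\]
The average of the $\pi_i$ is thus at most $1/2+\sqrt{9\alpha^2n/(2KM)}$.

Suppose $n\le KM/(450\alpha^2)$. Then this average is at most $0.6$, so the
fraction of groups missed has mean at least $0.2$. It exceeds $0.1$ with
probability at least $1/9$, and in that case
$\Delta(h)>\alpha\mu K/10=\epsilon$. So for some $b$ the learner fails with
probability more than $1/10$. Substituting the value of $\alpha$ gives the lemma.
\end{proof}

\subsection{Examples of high label complexity}\label{sec:hard}

\begin{proof}[Proof of theorem~\ref{thm:lower}]
(a) Make one example of the hollow star the anchor, and let the others form a
single group. This is a menu with $K=\kappa=1$ and $M=N=m-1$: minimality gives (i)
and unrealizability gives (ii). Apply lemma~\ref{lem:menu} with $\mu=\eta$.

\medskip
Parts (b) and (c) share a choice of parameters. Given $j\ge3$, let $m$ be the least
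nonnegative integer for which
\[
M:=\binom{m+j-1}{j-1}\ge\frac{m+1}{\eta}.
\]
Then $m\ge1$, and minimality gives $\binom{m+j-2}{j-1}<m/\eta$. This has two
consequences. First, $M<(m+j-1)/\eta$. Second,
\[
\Big(\frac{m+j-2}{j-2}\Big)^{j-2}\le\binom{m+j-2}{j-2}<\frac{j-1}{\eta}\le\frac{2^{j-2}}{\eta}.
\]
Together they show that $M\le2j\,\eta^{-1-1/(j-2)}$. Suppose we have a menu with
this $M$, with $\kappa=K(m+1)$, and with $N\le4KM$. Lemma~\ref{lem:menu} then
applies with $\mu=1/(16KM)$ and yields
\begin{equation}\label{eq:generic}
n_H(\eta,\epsilon)\ge\frac{cK}{j}\cdot\frac{\eta^{1+1/(j-2)}}{\epsilon^2}
\qquad\text{whenever}\quad\epsilon\le\frac{\eta^{1+1/(j-2)}}{960j}.
\end{equation}

(b) A sample is realizable exactly when the affine hull of its positive points is
proper and contains no negative point. An unrealizable sample therefore contains
$r$ affinely independent positive points, or else a negative point in the affine
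hull of at most $r-1$ positive ones. The first of these configurations is a hollow
star, so the hollow star number is $r$. The shattered sets are the affinely
independent sets of at most $r-1$ points.

Take $j=r$ and $K=1$. Place $m+r-1$ positive points in general position. They span
$M$ hyperplanes. On each hyperplane, put a new point that lies on none of the
others, and label it negative. These $M$ examples form the group. The anchor is a
negative point on none of the hyperplanes. Thus $N\le2M$.

Each of the $M$ hyperplanes errs on $m$ positive points and on its own negative
point. Any other proper affine subspace contains at most $r-2$ positive points, so
it makes at least $m+1$ mistakes outside the group. We have a menu, and
\eqref{eq:generic} gives the bound.

\medskip
(c) For $3\le j\le k$, form $K=\lfloor k/j\rfloor$ disjoint blocks of $j$
coordinates. The anchor is the origin, labeled negative. In a block with basis
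vectors $\mathbf e_1,\ldots,\mathbf e_j$, place
\begin{itemize}
\item negative examples at $2^{-s}\mathbf e_i$, for $1\le i\le j$ and $0\le s\le m$;
\item positive examples at $x_a=\frac1j\sum_i2^{-a_i}\mathbf e_i$, for all
nonnegative integer vectors $a$ with $\sum_ia_i=m$.
\end{itemize}
The $M$ positive examples of a block form a group. By induction on $t\ge0$,
\begin{equation}\label{eq:binom}
\binom{t+j-1}{j-1}\ge1+(j-1)t .
\end{equation}
Hence $j(m+1)\le3(j-1)m\le3M$, and $N\le4KM$.

To check (i), let $x_a$ be the example chosen in a block, set $u_i=2^{a_i}$ on that
block, and take $u_0=1$. This separator is right on the anchor and errs on $a_i$ of
the negative examples on axis $i$, which makes $m$ in the block. By the inequality
of arithmetic and geometric means,
\[
u\cdot x_{a'}=\frac1j\sum_i2^{a_i-a_i'}\ge1,
\]
with equality only for $a'=a$. So $x_a$ is its only mistake in the group.

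To check (ii), take a separator that is right on the anchor, and suppose it makes
$\nu$ mistakes in the group of some block. Its negative region is convex and
contains the origin. On axis $i$ it therefore errs exactly on the examples with
$s<s_i$, for some $s_i\in\{0,\ldots,m+1\}$. If $\sum_is_i\ge m+1$, it makes at least
$m+1+\nu$ mistakes in the block. Otherwise $\sum_is_i=m-t$ with $t\ge0$. Every $x_a$
with $a_i\ge s_i$ for all $i$ is then an average of points in the negative region,
and so is misclassified. There are $\binom{t+j-1}{j-1}$ such $a$, so
\eqref{eq:binom} gives $\nu\ge1+2t$. The number of mistakes in the block is
\[
m-t+\nu\ge m+1+(\nu-1)/2 .
\]
Summing over the blocks proves (ii).

Finally, apply \eqref{eq:generic} with $j=\min\{k,\,2+\lceil\log_2(1/\eta)\rceil\}$.
For this choice, $K\ge k/(2j)$, $j\le4\ln(1/\eta)$ and
$\eta^{1/(j-2)}\ge\eta^{1/(k-2)}/2$, which gives the stated bound.
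\end{proof}

\begin{proof}[Proof of theorems~\ref{thm:linear} and~\ref{thm:dichotomy}]
For linear separators, lemma~\ref{lem:sweep} lets us use theorem~\ref{thm:upper}
with $r=k$ and $d=k+1$. We have $\ell\le2\ln(1/\eta)$, and in the stated range of
$\epsilon$ the $1/\epsilon$ term is the smaller one. The lower bound is
theorem~\ref{thm:lower}(c).

If the hollow star number of $H$ is at most $r$, where $3\le r<\infty$, then
theorem~\ref{thm:upper} bounds the inner limit in theorem~\ref{thm:dichotomy} by
$Cd^2\ln^4(2/\eta)\,\eta^{1/(r-2)}$, which tends to $0$. Otherwise $H$ has hollow
stars of arbitrarily large size $m$. By theorem~\ref{thm:lower}(a), the inner limit
is then at least $c$ at each of the corresponding values $\eta=1/(4m)$.
\end{proof}

\subsection{Thresholds that remember unqueried points}

The skeleton of \citet{BDL} also permits a threshold to consult the unqueried
points. Theorem~\ref{thm:lower} does not cover such thresholds. They cannot,
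however, improve the exponent by lowering the variance of the importance weighted
estimate
\[
L_T(h)=\frac1T\sum_{t=1}^T\frac{Q_t}{p_t(x_t)}\,\1(h(x_t)\ne y_t).
\]

\begin{observation}
For linear separators in $\R^k$, $k\ge3$, there is a distribution $D$ with
$L^*\le\eta$ and the following property. Consider any threshold with positive
probabilities, possibly depending on $D$ and on the entire history, that makes $n$
queries in expectation. Then some two optimal separators $f,g$ have
\[
\E\big(L_T(f)-L_T(g)\big)^2\ge\frac{c\,\eta^{1+1/(k-2)}}{kn}.
\]
\end{observation}
\begin{proof}
Use the menu of part (c) with $j=k$ and $K=1$, giving mass $\mu=1/(16M)$ to each
example other than the anchor. Some $z$ in the group has
$\mu\,\E\sum_tp_t(z)\le n/M$. Let $f$ and $g$ be the separators constructed for
$z$ and for another member of the group. Both are optimal, and they disagree on
$z$. So $T(L_T(f)-L_T(g))$ is a sum of martingale differences whose conditional
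second moments are at least $\mu/p_t(z)$. By the Cauchy--Schwarz inequality,
\[
\E\big(L_T(f)-L_T(g)\big)^2\ge\frac{\mu}{T^2}\,\E\sum_t\frac1{p_t(z)}
\ge\frac{\mu}{\E\sum_tp_t(z)}\ge\frac{M\mu^2}{n}.
\]
It remains to recall that $M\le2k\,\eta^{-1-1/(k-2)}$.
\end{proof}

\section{Conclusion}

For linear separators, the gap between the upper and lower bounds of \citet{BDL}
can be narrowed from both ends. A better rejection threshold saves a power of
$\eta$ on every distribution, and no proper learner that forgets its unqueried
points can save a larger power. From dimension four onward, reaching the rate
$\eta^2/\epsilon^2$ requires a learner either to use those points or to leave the
hypothesis class.

Several things remain open. Our bounds differ by powers of $\log(1/\eta)$, and they
concern $0$--$1$ loss only. Committee weighting is given $\eta$ in advance and
enumerates a committee that can be exponentially large in $d$. It would be useful
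to know whether a small random committee, like the bootstrap committee of
\citet{BDL}, can attain the same exponent.

\begin{thebibliography}{99}\small

\bibitem[Abe and Mamitsuka(1998)]{Abe}
N.~Abe and H.~Mamitsuka. Query learning strategies using boosting and bagging.
\emph{ICML}, 1998.

\bibitem[Abu-Khzam(2010)]{AK}
F.~Abu-Khzam. A kernelization algorithm for $d$-hitting set. \emph{Journal of
Computer and System Sciences}, 76, 2010.

\bibitem[Agarwal et~al.(2013)]{Para}
A.~Agarwal, L.~Bottou, M.~Dud\'ik, and J.~Langford. Para-active learning. arXiv
preprint, 2013.

\bibitem[Auer et~al.(2002)]{Auer}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire. The nonstochastic multiarmed
bandit problem. \emph{SIAM Journal on Computing}, 32, 2002.

\bibitem[Beygelzimer et~al.(2009)]{BDL}
A.~Beygelzimer, S.~Dasgupta, and J.~Langford. Importance weighted active learning.
\emph{ICML}, 2009. arXiv:0812.4952.

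\bibitem[Beygelzimer et~al.(2010)]{BHLZ}
A.~Beygelzimer, D.~Hsu, J.~Langford, and T.~Zhang. Agnostic active learning without
constraints. \emph{NIPS}, 2010.

\bibitem[Bousquet et~al.(2020)]{BHMZ}
O.~Bousquet, S.~Hanneke, S.~Moran, and N.~Zhivotovskiy. Proper learning, Helly
number, and an optimal SVM bound. \emph{COLT}, 2020.

\bibitem[Chernozhukov et~al.(2014)]{CCK}
V.~Chernozhukov, D.~Chetverikov, and K.~Kato. Gaussian approximation of suprema of
empirical processes. \emph{Annals of Statistics}, 42, 2014.

\bibitem[Cortes et~al.(2019)]{Cortes}
C.~Cortes, G.~DeSalvo, C.~Gentile, M.~Mohri, and N.~Zhang. Region-based active
learning. \emph{AISTATS}, 2019.

\bibitem[Devroye et~al.(1996)]{DGL}
L.~Devroye, L.~Gy\"orfi, and G.~Lugosi. \emph{A Probabilistic Theory of Pattern
Recognition}. Springer, 1996.

\bibitem[Frankl(1982)]{Frankl}
P.~Frankl. An extremal problem for two families of sets. \emph{European Journal of
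Combinatorics}, 3, 1982.

\bibitem[Freund and Schapire(1999)]{FS}
Y.~Freund and R.~Schapire. Adaptive game playing using multiplicative weights.
\emph{Games and Economic Behavior}, 29, 1999.

\bibitem[Hanneke(2007)]{H07}
S.~Hanneke. A bound on the label complexity of agnostic active learning.
\emph{ICML}, 2007.

\bibitem[Hanneke(2025)]{H25}
S.~Hanneke. Agnostic active learning is always better than passive learning.
\emph{NeurIPS}, 2025.

\bibitem[Hanneke and Yang(2015)]{HY}
S.~Hanneke and L.~Yang. Minimax analysis of active learning. \emph{Journal of
Machine Learning Research}, 16, 2015.

\bibitem[Haussler(1995)]{Haussler}
D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded
Vapnik--Chervonenkis dimension. \emph{Journal of Combinatorial Theory A}, 69, 1995.

\bibitem[Huang et~al.(2015)]{Huang}
T.-K.~Huang, A.~Agarwal, D.~Hsu, J.~Langford, and R.~Schapire. Efficient and
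parsimonious agnostic active learning. \emph{NIPS}, 2015.

\bibitem[K\"a\"ari\"ainen(2006)]{K06}
M.~K\"a\"ari\"ainen. Active learning in the non-realizable case. \emph{ALT}, 2006.

\bibitem[Kalai(1984)]{Kalai}
G.~Kalai. Intersection patterns of convex sets. \emph{Israel Journal of
Mathematics}, 48, 1984.

\bibitem[Kane et~al.(2019)]{KLMY}
D.~Kane, R.~Livni, S.~Moran, and A.~Yehudayoff. On communication complexity of
classification problems. \emph{COLT}, 2019.

\bibitem[Katchalski and Liu(1979)]{KL}
M.~Katchalski and A.~Liu. A problem of geometry in $\R^n$. \emph{Proceedings of the
American Mathematical Society}, 75, 1979.

\bibitem[Katz-Samuels et~al.(2021)]{KS}
J.~Katz-Samuels, J.~Zhang, L.~Jain, and K.~Jamieson. Improved algorithms for
agnostic pool-based active classification. \emph{ICML}, 2021.

\bibitem[Li et~al.(2001)]{LLS}
Y.~Li, P.~Long, and A.~Srinivasan. Improved bounds on the sample complexity of
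learning. \emph{Journal of Computer and System Sciences}, 62, 2001.

\bibitem[Zhang and Chaudhuri(2014)]{ZC}
C.~Zhang and K.~Chaudhuri. Beyond disagreement-based agnostic active learning.
\emph{NIPS}, 2014.

\end{thebibliography}

\end{document}
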